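# Barrier Order 5/3 is Critical for State Constrained Control of Elliptic Systems in Three Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider distributed control of linear elliptic systems in three dimensions with componentwise state bounds, and barriers whose gradient grows like $y^{-q}$, $q\ge1$. We show that the central path avoids the bound inside the domain, for all systems with regular coefficients, if and only if $q\ge 5/3$. For a suitable system the logarithmic central path touches the bound for every barrier parameter. Path-following converges in function space for $q\ge5/3$ under strictly feasible Dirichlet conditions, and for $q\ge2$ under Neumann or Robin conditions.

**AMS MSC 2020:** 90C51, 49M15, 35J48

**Keywords:** interior point methods in function space, state constraints, strict feasibility, elliptic systems

## 1 Introduction

The convergence theory of interior point methods for state constraints requires the central path to stay away from the bound. In function space this is not automatic, because an integral barrier can be finite at a state that touches the bound. Schiela [15] removed the difficulty by using barriers of order $q$, whose gradient grows like $y^{-q}$. The logarithm has order one. For his model problem in three dimensions he proved strict feasibility for $q>3$, and he pointed out that the technique extends to other state equations.

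This leaves open which order is really needed. We study this question for distributed control of elliptic systems in three dimensions, with a bound on each component (Assumption 2.1). Our results are as follows.

- For $q\ge5/3$ the central path never touches the bound inside the domain. With strictly feasible Dirichlet data it is strictly feasible up to the boundary. With Neumann or Robin conditions this holds for $q\ge2$.
- For every $1\le q<5/3$ there is a symmetric system with constant coefficients and smooth data whose central path touches the bound at an interior point, for a prescribed barrier parameter.
- For pure power barriers with $1\le q<5/3$, including the logarithm, there is a Neumann problem whose central path touches the bound for *all* barrier parameters.

The examples have many components. For a particular equation, such as a scalar one, a lower order may suffice. We also do not decide whether orders in $[5/3,2)$ permit contact on a Neumann or Robin boundary.

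The criterion of [15] combines Hölder continuity of the state with integrability of a negative power. Criteria of this kind are also used in [16, 17] and, recently, in [2, Remark 3.3]. An alternative is to smooth the constraint and admit infeasible iterates [12].

Our sufficient condition rests on difference quotients, as in Frehse's $H^3$ estimate for fourth order obstacle problems [7]. The stronger regularity results [8, 3] for the constrained problem concern a single equation. For first order energies with singular potentials, Evans, Kneuss and Tran [6] and Geng and Tong [9] used difference quotients to control the contact set. We borrow their idea of retaining the second derivative of the potential. The exponents in [9] are not claimed to be optimal.

The main new step is the construction for $q<5/3$. As in the counterexamples to regularity in [4, 14], we choose a homogeneous function first and the equation afterwards. Here, however, the operator must have constant coefficients and the nonlinearity is prescribed. We therefore work with Fourier transforms of homogeneous functions, a tool familiar from convex geometry [10].

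Section 2 collects basic facts. Section 3 contains the regularity estimate, and Section 4 derives strict feasibility from it. Section 5 gives the counterexamples, and Section 6 treats path-following.

## 2 Basic Properties of the Central Path

For $y,u:\Omega\to\mathbb R^n$, $\alpha>0$ and $y_d\in L_2$ we consider

$$\min\ \tfrac12\|y-y_d\|_{L_2}^2+\tfrac\alpha2\|u\|_{L_2}^2\quad\text{s.t.}\quad Ly=u,\quad y_i\ge0\ \ (i=1,\dots,n).\tag{1}$$

**Assumption 2.1.** Let $\Omega\subset\mathbb R^3$ be a smooth bounded domain with spatial variable $t$, and let

$$Ly=-\sum_{j,k}\partial_j(a^{jk}\partial_ky)+cy .$$

The matrices $a^{jk}=(a^{kj})^T$ are smooth on $\overline\Omega$, and $\sum a^{jk}p_k\cdot p_j\ge C^{-1}\sum|p_j|^2$. The matrix $c$ is symmetric and of class $C^2(\overline\Omega)$. On $\partial\Omega$ we impose one of the conditions

$$\text{(D)}\quad By:=y=\mathbf 1=(1,\dots,1),\qquad\qquad\text{(N)}\quad By:=\sum_{j,k}\nu_ja^{jk}\partial_ky+\beta y=0,$$

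with $\beta$ smooth and symmetric. The associated bilinear form is coercive on $H_0^1$, respectively $H^1$. The set $\mathcal Y$ of $H^2$-functions satisfying the boundary condition contains some $\breve y$ with $\breve y_i\ge d_{\min}>0$ for all $i$.

By elliptic regularity [13, Chapter 4], $(L,B):H^2\to L_2\times Z$ is an isomorphism, where $Z=H^{3/2}(\partial\Omega)$ for (D) and $Z=H^{1/2}(\partial\Omega)$ for (N). We put $V=\ker B$ and denote the solution of (1) by $(y_*,u_*)$.

For $s>0$ the barrier of order $q$ is

$$l_\mu(s)=-\vartheta\mu\ln s+\frac{\mu^q}{(q-1)s^{q-1}}\quad(q>1),\qquad l_\mu(s)=-\mu\ln s\quad(q=1),$$

and $l_\mu(s)=+\infty$ for $s\le0$. The choice $\vartheta=1$ gives the barrier of [15], and $\vartheta=0$ gives the pure power barrier. For $q=1$ we set $\vartheta=0$. Then

$$g_\mu(s):=-l_\mu'(s)=\vartheta\frac\mu s+\frac{\mu^q}{s^q}.$$

Scalar functions act on vectors componentwise. The central path $y(\mu)$ minimizes over $\mathcal Y$ the functional

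$$J_\mu(y)=\tfrac12\|y-y_d\|_{L_2}^2+\tfrac\alpha2\|Ly\|_{L_2}^2+b_\mu(y),\qquad b_\mu(y)=\sum_i\int_\Omega l_\mu(y_i)\,dt .$$

Throughout, $0<\mu\le\mu_0$, and $C$ is independent of $\mu$. The following facts are known in the scalar case [15, 16].

**Proposition 2.2.** *The minimizer $y=y(\mu)$ exists, is unique, and depends continuously on $\mu$ in $H^2$. It satisfies*

$$(y-y_d,v)+\alpha(Ly,Lv)=\langle m,v\rangle\quad\forall v\in V,\qquad m=g_\mu(y)\,dt+m^s,\tag{2}$$

*where $m^s_i\ge0$ is a measure concentrated on $\{y_i=0\}$. Moreover,*

$$\|y\|_{H^2}+\|l_\mu(y)\|_{L_1}+\|m\|_{M(\overline\Omega)}\le C,\qquad\|y-y_*\|_{H^2}\le C\sqrt\mu.\tag{3}$$

*Conversely, if $y\in\mathcal Y$ is positive almost everywhere, $g_\mu(y)\in L_1$, and (2) holds with $m^s=0$, then $y=y(\mu)$.*

*Proof.* Since $l_\mu(s)\ge-\mu_0s$, the direct method and comparison with $\breve y$ give existence and the first two bounds in (3). Uniqueness and the converse follow from convexity.

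The functional $b_\mu$ is continuous at $\breve y$ in $C(\overline\Omega)$. The sum and chain rules [5, Chapter I] therefore give the equation in (2) for some $-m\in\partial b_\mu(y)$. Testing the subgradient inequality with $y+\tau v$, $v\ge0$, $\tau\downarrow0$, gives $m\ge g_\mu(y)\,dt$. Testing with $(1-\tau)y$ gives $\langle m^s,y\rangle\le0$. This proves the structure of $m$.

Since $sg_\mu(s)\le C(1+s+|l_\mu(s)|)$, we have $\langle m,y\rangle\le C$. The choice $v=\breve y-y$ now bounds $m$. Next, $sg_\mu(s)\le\mu(2+g_\mu(s))$ improves this to $\langle m,y\rangle\le C\mu$. We take $v=y-y_*$ and add the variational inequality of $y_*$ to obtain $\alpha\|L(y-y_*)\|_{L_2}^2\le\langle m,y\rangle$.

Finally, $\int y_i^{-q}\le C\mu^{-q}$. Hence $|J_\mu-J_{\mu'}|=O(|\mu-\mu'|)$ at both $y(\mu)$ and $y(\mu')$, locally uniformly for positive parameters. Strong convexity yields continuity. $\square$

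## 3 Uniform Bounds for Tangential Derivatives

Let $y=y(\mu)$ and define

$$\zeta_i=\mu^{q/2}y_i^{(1-q)/2}\quad(q>1),\qquad\zeta_i=\mu^{1/2}\max\{0,-\ln y_i\}\quad(q=1).$$

By (3), $\|\zeta_i\|_{L_2}\le C$.

**Proposition 3.1.** *Let $X$ be a smooth vector field on $\overline\Omega$ that is tangent to $\partial\Omega$. Then*

$$\|Xy\|_{H^2}+\sum_i\|X\zeta_i\|_{L_2}\le C.$$

*Proof.* Let $T_h$ be composition with the flow of $X$ at time $h$. For small $h>0$ put $v_\pm=T_{\pm h}y-y$ and $E=\|v_+\|_{H^2}+\|v_-\|_{H^2}$.

The function $h\mapsto J_\mu(T_hy)$ has a bounded second derivative. For the term $(y_d,T_hy)$ this follows from $y\in H^2$. In the other terms a change of variables moves all dependence on $h$ into the coefficients and the Jacobian, and (3) applies. Thus

$$\sum_\pm\big(J_\mu(y+v_\pm)-J_\mu(y)\big)\le Ch^2.\tag{4}$$

By (2) and (3), the functional $\Lambda(v)=(y-y_d,v)+\alpha(Ly,Lv)-\langle m,v\rangle$ is bounded on $H^2$ and vanishes on $V$. Hence $|\Lambda(v)|\le C\|Bv\|_Z$. Since $\langle m^s,v_\pm\rangle=\langle m^s,T_{\pm h}y\rangle\ge0$, expansion gives

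$$J_\mu(y+v_\pm)-J_\mu(y)\ge\Lambda(v_\pm)+\tfrac\alpha2\|Lv_\pm\|_{L_2}^2+D_\pm.\tag{5}$$

Here $D_\pm$ is the sum of the integrals of the nonnegative functions $l_\mu(y_i+v_{\pm,i})-l_\mu(y_i)-l_\mu'(y_i)v_{\pm,i}$.

In case (D) we have $Bv_\pm=0$. In case (N) the chain rule gives $BT_h=T_h(B+hB'+O(h^2))$ and $T_hB'=B'T_h+O(h)$ as operators $H^2\to Z$, for a first order boundary operator $B'$. Since $By=0$, we get $Bv_\pm=\pm hB'(y+v_\pm)+O(h^2)$. In both cases

$$\|Bv_\pm\|_Z\le Ch,\qquad\|B(v_++v_-)\|_Z\le ChE+Ch^2.$$

Combining this with (4), (5) and elliptic regularity yields $E^2+D_+\le C(h^2+hE)$, and so $E^2+D_+\le Ch^2$.

Now $v_+/h\to Xy$ in $L_2$. Weak compactness and Fatou's lemma give

$$\|Xy\|_{H^2}^2+\sum_i\int_\Omega l_\mu''(y_i)|Xy_i|^2\,dt\le C .$$

As $l_\mu''(s)\ge\mu^qs^{-q-1}$, the chain rule bounds $X\min\{\zeta_i,k\}$ in $L_2$ independently of $k$. Let $k\to\infty$. $\square$

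**Corollary 3.2.** *For every $q\ge1$ and $\Omega'\Subset\Omega$,*

$$\|y\|_{H^3(\Omega')}+\sum_i\|\zeta_i\|_{H^1(\Omega')}\le C.$$

*Moreover, $m^s$ vanishes in $\Omega$.*

*Proof.* For the estimate, take coordinate fields multiplied by a cutoff function. Then (2) gives $|\langle m,v\rangle|\le C\|v\|_{H^1}$ for $v\in H^1\cap C_c(\Omega')$. Insert the function with $i$-th component $\chi\min\{\zeta_i,k\}$ and all other components zero, where $0\le\chi\in C_c^\infty(\Omega')$. This gives $k\int\chi\,dm_i^s\le C$ for all $k$. $\square$

Thus the additional measures discussed in [15, Section 2] do not occur inside $\Omega$, whatever the order. The state may nevertheless touch the bound, as Section 5 shows.

## 4 Barrier Functions of Order at Least 5/3

**Theorem 4.1.** *Let Assumption 2.1 hold, $q\ge5/3$, and $\Omega'\Subset\Omega$. Then for all $i$ and $t\in\Omega'$,*

$$y_i(\mu)(t)\ge\begin{cases}C^{-1}\mu^{3q/(3q-5)},&q>5/3,\\ \exp(-C\mu^{-5/3}),&q=5/3.\end{cases}$$

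*In case (D) these bounds hold on $\overline\Omega$.*

*Proof.* Let $t_0\in\Omega'$, $\varepsilon=y_i(t_0)$ and $r_0=\frac12\operatorname{dist}(\Omega',\partial\Omega)$. Corollary 3.2 and the embedding $H^3\hookrightarrow C^{1,1/2}$ give

$$y_i(t_0+t)\le y_i(t_0+t)+y_i(t_0-t)\le2\varepsilon+C|t|^{3/2}\qquad(|t|\le r_0).$$

Hardy's inequality, applied to $\zeta_i\in H^1$, yields

$$\mu^q\int_0^{r_0}(2\varepsilon+Cr^{3/2})^{1-q}\,dr\le\int_{|t|<r_0}\frac{\zeta_i(t_0+t)^2}{|t|^2}\,dt\le C.$$

We may assume $\varepsilon^{2/3}<r_0$. Then

$$\int_{\varepsilon^{2/3}}^{r_0}r^{3(1-q)/2}\,dr\le C\mu^{-q},$$

which gives both bounds. In case (D), the $C^{1/2}$-bound from (3) shows that $y_i\ge1/2$ in a boundary strip independent of $\mu$. $\square$

**Theorem 4.2.** *Let Assumption 2.1 hold with (N), and let $q\ge2$. Then $\min_{i}\min_{\overline\Omega}y_i(\mu)>0$ for every $\mu$.*

*Proof.* By Theorem 4.1 only boundary points remain. Flatten the boundary near such a point, so that it becomes the origin of $\{(t',t_3):t_3\ge0\}$. By Proposition 3.1, $y,\partial_1y,\partial_2y\in H^2$ and $\zeta_i,\partial_1\zeta_i,\partial_2\zeta_i\in L_2$ near the origin.

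We first show that $y$ is Lipschitz there. Cut off $y$ and extend it across $t_3=0$ by a higher order reflection. Then $(1+|\xi|^2)(1+|\xi'|)\hat y\in L_2$. Since

$$\int_{\mathbb R^3}(1+|\xi|^2)^{-1}(1+|\xi'|)^{-2}\,d\xi<\infty,$$

we obtain $|\xi|\hat y\in L_1$, as required.

Suppose $y_i(0)=0$. On the slice $t_3=\rho$ we then have $y_i\le C\rho$ for $|t'|\le\rho$. For a function on a fixed planar disc $D$, the square of its mean over a concentric disc of small radius $\rho$ is at most $C\ln(1/\rho)$ times its squared $H^1(D)$-norm. Hence, for some $\rho_0>0$,

$$\mu^q\int_0^{\rho_0}\frac{\rho^{1-q}}{\ln(1/\rho)}\,d\rho\le C\int_0^{\rho_0}\|\zeta_i(\cdot,\rho)\|_{H^1(D)}^2\,d\rho<\infty .$$

For $q\ge2$ the left side is infinite, a contradiction. $\square$

## 5 Barrier Functions of Order Below 5/3

In this section

$$1\le q<\tfrac53,\qquad\gamma=\frac4{q+1}\in\Big(\frac32,2\Big],$$

so that $\gamma-4=-q\gamma$. We look for a state that vanishes like $r^\gamma$, where $t=r\omega$ with $\omega\in\mathbb S^2$.

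For a smooth even function $\phi$ on $\mathbb S^2$ put $E_s\phi=r^s\phi(\omega)$. If $s>-3$, the Fourier transform of $E_s\phi$ equals $E_{-3-s}F_s\phi$ away from the origin. Here $F_s$ multiplies spherical harmonics of even degree $k$ by

$$f_k(s)=(-1)^{k/2}\,2^{s+3}\pi^{3/2}\,\frac{\Gamma((k+3+s)/2)}{\Gamma((k-s)/2)}.\tag{6}$$

This is Bochner's formula [18, Chapter IV, §4], continued analytically in $s$.

Since $|f_k(s)|$ grows like $k^{s+3/2}$, the map $F_s:H_e^\sigma\to H_e^{\sigma-s-3/2}$ between Sobolev spaces of even functions is Fredholm. It commutes with rotations. The form

$$W(\phi_1,\phi_2)=\int_{\mathbb S^2}F_\gamma\phi_1\,F_{\gamma-4}\phi_2$$

has order $2\gamma-1\le3$, so it is continuous on $H_e^2\times H_e^2$.

The following lemma is where the number $5/3$ enters.

**Lemma 5.1.** *Let $\phi_1,\phi_2\ge0$ be smooth, even and nonzero, with disjoint supports. Then $W(\phi_1,\phi_2)>0$.*

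*Proof.* Put $U_1=E_\gamma\phi_1$, $U_2=E_{\gamma-4}\phi_2$ and

$$S(t)=\int_{\mathbb R^3}U_1(t+t')U_2(t')\,dt'.$$

The supports are cones that meet only at the origin, so the integrand vanishes unless $|t'|\le C|t|$. Thus $S$ is continuous, nonnegative, nonzero, and homogeneous of degree $2\gamma-1$.

Choose a radial $\eta$ with $0\le\hat\eta\in C_c^\infty(\mathbb R^3\setminus\{0\})$, $\hat\eta\ne0$, and put $I_\eta=(2\pi)^{-3}\int_0^\infty\rho^{-2\gamma}\hat\eta(\rho)\,d\rho>0$. Then $U_1*\eta$ is a Schwartz function, and the theorems of Fubini and Parseval give

$$\int S\eta=\int U_2\,(U_1*\eta)=I_\eta\,W(\phi_1,\phi_2).$$

Since $\eta$ is radial, we may also replace $S$ by its spherical mean. By (6),

$$\int S\eta=I_\eta\,f_0(2\gamma-1)\int_{\mathbb S^2}S .$$

Now $f_0(s)>0$ for $2<s<4$, and $2\gamma-1\in(2,3]$. $\square$

**Lemma 5.2.** *There are $N\in\mathbb N$ and a smooth even $Y_0:\mathbb S^2\to(0,\infty)^N$ such that*

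$$F_\gamma Y_0\cdot F_{\gamma-4}(Y_0^{-q})>0\quad\text{everywhere on }\mathbb S^2.$$

*Proof.* Take smooth even nonzero $\chi_1,\chi_2$ with disjoint supports, and put

$$\phi=T^4\chi_1^4+(1+T^4\chi_2^4)^{-1/q},\qquad\text{so that}\qquad\phi^{-q}=T^4\chi_2^4+(1+T^4\chi_1^4)^{-q}.$$

In both formulas the second term is $O(T^2)$ in $C^2$. Hence $T^{-8}W(\phi,\phi^{-q})\to W(\chi_1^4,\chi_2^4)>0$ as $T\to\infty$.

Fix a large $T$. The continuous function $h=F_\gamma\phi\,F_{\gamma-4}(\phi^{-q})$ then has positive mean. By uniform continuity, the average of $h\circ R$ over $R\in SO(3)$ is a uniform limit of finite averages. So there are rotations $R_i$ with $\sum_{i=1}^Nh\circ R_i>0$. Take $Y_0=(\phi\circ R_i)_{i=1}^N$. $\square$

Next we turn this inequality into an equation with polynomial coefficients. Let $\mathcal P$ be the space of $N\times N$ matrices of even polynomials, restricted to $\mathbb S^2$.

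**Lemma 5.3.** *There are $\kappa>0$, $Q\in\mathcal P$ and a smooth even $Y:\mathbb S^2\to(0,\infty)^N$ with*

$$F_\gamma Y=(\kappa I+Q^TQ)\,F_{\gamma-4}(Y^{-q}).\tag{7}$$

*Proof.* Let $v=F_\gamma Y_0$ and $p=F_{\gamma-4}(Y_0^{-q})$. Since $v\cdot p>0$, the BFGS matrix

$$G=I-\frac{pp^T}{|p|^2}+\frac{vv^T}{v\cdot p}$$

is smooth, even and positive definite, and $Gp=v$. For small $\kappa$, the pair $Y_0$, $Q_0=(G-\kappa I)^{1/2}$ solves (7), and $Q_0$ is invertible.

Let $\Psi(Y,Q)$ be the difference of the two sides of (7). Near $(Y_0,Q_0)$ it is a smooth map $H_e^6\times H_e^6\to H_e^{9/2-\gamma}$. Since $F_{\gamma-4}$ is bounded on $H_e^6$, the derivative $\partial_Y\Psi$ is a compact perturbation of $F_\gamma$, and hence Fredholm.

For a smooth even field $z$ put

$$\Sigma=\frac{zp^T+pz^T}{|p|^2}-\frac{(z\cdot p)\,pp^T}{|p|^4}.$$

Then $\Sigma p=z$, and $\partial_Q\Psi$ maps $-\frac12Q_0^{-1}\Sigma$ to $z$. Thus $\partial_Q\Psi$ has dense range. As $\mathcal P$ is dense in $H_e^6$, there is a finite dimensional $\mathcal P_0\subset\mathcal P$ such that the derivative of $\Psi$ is surjective on $H_e^6\times\mathcal P_0$.

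By the implicit function theorem, every $Q'$ near $Q_0$ admits $Y$ near $Y_0$ and $Q''\in\mathcal P_0$ with $\Psi(Y,Q'+Q'')=0$. Choose $Q'\in\mathcal P$. Finally, (7) and (6) show that $Y\in H^\sigma$ implies $Y\in H^{\sigma+\gamma+3/2}$ for $\sigma\ge6$, so $Y$ is smooth. $\square$

**Lemma 5.4.** *There are $n>N$ and an operator $L_0=-\sum a^{jk}\partial_j\partial_k$, with constant $a^{jk}$ as in Assumption 2.1, whose symbol satisfies*

$$P^TL_0(\theta)^{-2}P=\kappa I+Q(\theta)^TQ(\theta)\qquad(\theta\in\mathbb S^2).$$

*Here $P:\mathbb R^N\to\mathbb R^n$ is the inclusion of the first $N$ components.*

*Proof.* On the sphere we may take the entries of $Q$ to be homogeneous of a common degree $2k\ge2$. Put $\kappa_k=\sum_{j=0}^k16^{-j}$, and choose a linear map $K$ with

$$K(\theta^{\otimes2k}\otimes v)=(\kappa_k/\kappa)^{1/2}Q(\theta)v.$$

We use unknowns $x_j\in(\mathbb R^3)^{\otimes2j}\otimes\mathbb R^N$ for $0\le j\le k$, and $x_{k+1}\in\mathbb R^N$. Define the coefficients $a^{jk}$ by the quadratic form

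$$|\nabla x_0|^2+\sum_{j=1}^k\Big(|\nabla x_j|^2-\frac12\sum_{i,i'=1}^3\partial_ix_j^{ii'}\!\cdot\partial_{i'}x_{j-1}+\frac1{16}|\nabla x_{j-1}|^2\Big)+|\nabla(x_{k+1}-4^kKx_k)|^2,$$

where $i,i'$ are the first two tensor indices of $x_j$. The mixed terms in the sum are bounded in total by $\frac{\sqrt3}2\sum_{j\le k}|\nabla x_j|^2$. Hence the form is positive definite. Its symbol is given by

$$x\cdot L_0(\theta)x=|x_0|^2+\sum_{j=1}^k\big|x_j-\tfrac14\theta\otimes\theta\otimes x_{j-1}\big|^2+|x_{k+1}-4^kKx_k|^2.$$

The vector $L_0(\theta)^{-1}Pv$ minimizes $\frac12x\cdot L_0(\theta)x-v\cdot x_0$. Its components are therefore $x_j=4^{-j}\theta^{\otimes2j}\otimes v$ for $j\le k$, and $x_{k+1}=(\kappa_k/\kappa)^{1/2}Qv$. Thus

$$|L_0(\theta)^{-1}Pv|^2=\frac{\kappa_k}\kappa\big(\kappa|v|^2+|Qv|^2\big).$$

It remains to multiply $L_0$ by $(\kappa_k/\kappa)^{1/2}$. $\square$

**Proposition 5.5.** *There is $w:\mathbb R^3\to\mathbb R^n$ with $w_i=r^\gamma Y_i(\omega)$ for $i\le N$ and*

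$$L_0^2w=P\,(w_i^{-q})_{i\le N}\quad\text{in }\mathbb R^3\setminus\{0\}.$$

*The other components are smooth away from the origin and homogeneous of degree $\gamma$, apart from terms $r^2\ln r\,\phi(\omega)$ if $\gamma=2$.*

*Proof.* Let $v=L_0(\theta)^{-2}PF_{\gamma-4}(Y^{-q})$. By Lemmas 5.3 and 5.4, $v_i=F_\gamma Y_i$ for $i\le N$.

For $i>N$ we choose $w_i$ with $\hat w_i=E_{-3-\gamma}v_i$ away from the origin. If $\gamma<2$, this is possible because $F_\gamma$ is invertible. If $\gamma=2$, only $f_0$ and $f_2$ vanish, and their zeros are simple. Differentiating Bochner's formula in $s$ shows that $r^2\ln r$ times harmonics of degree $0$ and $2$ supply the missing terms.

The Fourier transform of $L_0^2w-PE_{\gamma-4}(Y^{-q})$ is now supported at the origin. This distribution is therefore a polynomial. It tends to zero at infinity, so it vanishes. $\square$

We now add the lower order terms and the boundary conditions.

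**Theorem 5.6.** *Let $1\le q<5/3$, and let $\vartheta$, $\alpha$, $\mu$, the smooth bounded domain $\Omega\ni0$, and the type (D) or (N) be given. There is a problem satisfying Assumption 2.1, with constant coefficients, $\beta=0$ and $y_d\in C^\infty(\overline\Omega)$, such that $y_i(\mu)(0)=0$ for $i\le N$. If $q>1$, the control $Ly(\mu)$ is unbounded.*

*Proof.* Take $L=L_0$ in case (D) and $L=L_0+I$ in case (N), with $\breve y=\mathbf1$. Put

$$\mathcal R(y)=\alpha L^2y+y-g_\mu(y).$$

We construct $y$ near the origin such that $\mathcal R(y)$ vanishes there to infinite order.

*Step 1: approximate solution.* Let $\mathcal H_s$ consist of the smooth functions on a punctured neighbourhood of $0$ that have a termwise differentiable asymptotic expansion in terms $r^\lambda(\ln r)^j\phi(\omega)$. We require $\lambda\ge s$, smooth $\phi$, and finitely many terms below each level of $\lambda$. Then $\mathcal H_s\mathcal H_{s'}\subset\mathcal H_{s+s'}$ and $\partial\mathcal H_s\subset\mathcal H_{s-1}$. By Taylor's formula, $\Phi(z)-\Phi(0)\in\mathcal H_s$ for smooth $\Phi$ and $z\in\mathcal H_s$ with $s>0$.

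Define $A>0$ by $\alpha A^{q+1}=\mu^q$. Let $y^0=Aw+e$, where $e_i=0$ for $i\le N$ and $e_i=1$ for $i>N$. Put $\delta=4-2\gamma$ if $q>1$, and $\delta=1$ if $q=1$. By Proposition 5.5 the terms of degree $\gamma-4$ in $\mathcal R(y^0)$ cancel. The terms $\vartheta\mu/y_i^0$ have degree at least $-\gamma$, and all others have degree at least $\gamma-2$. Hence $\mathcal R(y^0)\in\mathcal H_{\gamma-4+\delta}$.

*Step 2: linearization.* Let $\mathcal A=\alpha L_0^2+\operatorname{diag}(d_i)$, where $d_i=q\mu^q(Aw_i)^{-q-1}$ for $i\le N$ and $d_i=0$ otherwise. The $d_i$ are homogeneous of degree $-4$. For $y\in y^0+\mathcal H_{\gamma+\delta}$ and $z\in\mathcal H_s$ with $s\ge\gamma+\delta$, expanding the powers of $y_i+z_i$ gives

$$\mathcal R(y+z)-\mathcal R(y)-\mathcal Az\in\mathcal H_{s-4+\delta}.\tag{8}$$

Write $\mathcal A(r^\lambda\phi)=r^{\lambda-4}\mathcal A(\lambda)\phi$. The pencil $\mathcal A(\lambda)$ is elliptic with a parameter on $\mathbb S^2$, so its inverse is meromorphic in $\lambda\in\mathbb C$ and preserves smoothness [1, 11]. Consequently, for real $\lambda_0$, the real part of

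$$\operatorname*{Res}_{\lambda=\lambda_0}\ j!\,(\lambda-\lambda_0)^{-j-1}r^\lambda\mathcal A(\lambda)^{-1}\phi$$

belongs to $\mathcal H_{\lambda_0}$ and solves $\mathcal Az=r^{\lambda_0-4}(\ln r)^j\phi$.

*Step 3: correction.* Suppose $\mathcal R(y^{k-1})\in\mathcal H_{\gamma-4+k\delta}$. By Step 2 there is $z^k\in\mathcal H_{\gamma+k\delta}$ such that $\mathcal Az^k$ cancels the finitely many terms of degree below $\gamma-4+(k+1)\delta$. By (8), $y^k=y^{k-1}+z^k$ satisfies $\mathcal R(y^k)\in\mathcal H_{\gamma-4+(k+1)\delta}$.

Sum the $z^k$ with cutoff functions of rapidly shrinking support, as in Borel's lemma. This gives $y$ with $y-y^k\in\mathcal H_{\gamma+(k+1)\delta}$ for all $k$. By (8), $\mathcal R(y)$ and all its derivatives vanish to infinite order at $0$.

*Step 4: extension.* All components of $y$ are positive in a small punctured ball. Using a cutoff function, extend $y$ so that it is smooth and positive on $\overline\Omega\setminus\{0\}$ and equals $\mathbf1$ near $\partial\Omega$. Then $y_d:=\mathcal R(y)$ is smooth on $\overline\Omega$.

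Since $\gamma>3/2$, we have $y\in H^2\cap W^{4,1}$ and $g_\mu(y)\in L_1$. Near $\partial\Omega$ the control $u=Ly$ equals $0$ in case (D) and $\mathbf1$ in case (N), so $Bu=0$. Green's formula gives (2) with $m^s=0$, and thus $y=y(\mu)$.

The leading term $AL_0w$ of $u$ is nonzero because $L_0^2w\ne0$. For $q>1$ it is homogeneous of degree $\gamma-2<0$. $\square$

A discrete sequence of barrier parameters could skip the single value in Theorem 5.6. The next example leaves no value to choose.

**Theorem 5.7.** *Let $1\le q<5/3$ and $\vartheta=0$, which includes the logarithmic barrier. For any $\alpha>0$ and any smooth bounded domain $\Omega\ni0$ there is a problem satisfying Assumption 2.1 with (N), constant $a^{jk}$, $\beta=0$ and $y_d=0$, such that $y_1(\mu)(0)=0$ for every $\mu>0$.*

*Proof.* If $y_d=0$, then $g_\mu(\tau s)=\tau g_1(s)$ for $\tau=\mu^{q/(q+1)}$ implies $y(\mu)=\tau y(1)$. It therefore suffices to treat $\mu=1$.

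Take $L$, $y$ and the datum, now called $f$, from Theorem 5.6 with (N) and $\mu=1$. We generate $f$ by $M$ additional components. Let $L_1=-\Delta+1$ with Neumann conditions, $\varepsilon=1/M$, and

$$\widetilde L(y,z_1,\dots,z_M)=\Big(Ly-\varepsilon\phi\sum_jz_j,\ \ (L_1z_j-\varepsilon\phi\cdot y)_{j=1}^M\Big),$$

where $\phi:\overline\Omega\to\mathbb R^n$ is to be determined. This operator is symmetric.

Set $z_j=z$ for all $j$ and $k=\phi z$. Since $\alpha L^2y+y-g_1(y)=f$, the optimality system for $\widetilde L$ with zero datum reduces to

$$\alpha\Big(Lk+\frac vzk\Big)=f,\qquad L_1z-v=\varepsilon\frac{k\cdot y}z,\qquad\alpha L_1v+z-z^{-q}=\varepsilon\alpha\frac{k\cdot(Ly-k)}z.$$

We seek $(k,z,v)\in H^4\times H^4\times H^2$ with homogeneous Neumann conditions, and read the equations in $H^2\times H^2\times L_2$. For $\varepsilon=0$ they are solved by

$$z=v=z_0:=(1+\alpha)^{-1/(q+1)},\qquad k=\alpha^{-1}(L+I)^{-1}f.$$

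The linearization there is block triangular. One diagonal block is $\alpha(L+I)$. The other is

$$(\dot z,\dot v)\mapsto\big(L_1\dot z-\dot v,\ \alpha L_1\dot v+(1+qz_0^{-q-1})\dot z\big),$$

which is injective and Fredholm of index zero. The implicit function theorem gives a solution with $z>0$ for all large $M$.

The function $\phi=k/z$ stays bounded in $H^4\hookrightarrow C^2(\overline\Omega)$. The zero order coefficient of $\widetilde L$ differs from the identity by at most $M^{-1/2}\|\phi\|_{L_\infty}$, so Assumption 2.1 holds for large $M$. By Proposition 2.2, $(y,z,\dots,z)$ is the central state at $\mu=1$. $\square$

## 6 A Primal Path-Following Method

With Section 4 at hand, the convergence argument of [15] applies to the smaller orders. We give a short version.

The control reduced optimality system is

$$y-y_d-g_\mu(y)-L^*\lambda=0,\qquad Ly+\alpha^{-1}\lambda=0.$$

It is linear in $\lambda$. A Newton step therefore depends only on the current state $y$. It produces the Newton iterate $\mathcal N_\mu(y)$ of $J_\mu$ on $\mathcal Y$, together with the control $L\mathcal N_\mu(y)$.

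**Algorithm 6.1.** Given $\mu_0$ and $y^0\in\mathcal Y$, set for $k=0,1,\dots$

$$y^{k+1}=\mathcal N_{\mu_k}(y^k),\qquad u^{k+1}=Ly^{k+1},\qquad\mu_{k+1}=\sigma_k\mu_k .$$

**Theorem 6.2.** *Let Assumption 2.1 hold, with $q\ge5/3$ in case (D) and $q\ge2$ in case (N). If $y^0$ is sufficiently close to $y(\mu_0)$ in $H^2$, there are $\sigma_k\in[1/2,1)$ such that all iterates are strictly feasible, $\mu_k\to0$, and*

$$\|y^k-y_*\|_{H^2}+\|u^k-u_*\|_{L_2}\le C\sqrt{\mu_k}\qquad(k\ge1).$$

*Proof.* By Proposition 2.2 and Section 4, $\psi(\mu)=\min_i\min_{\overline\Omega}y_i(\mu)$ is positive and continuous. On an $H^2$-ball of radius $C^{-1}\psi(\mu)$ around $y(\mu)$ in $\mathcal Y$ we have $y_i\ge\psi(\mu)/2$. There $J_\mu''$ is uniformly coercive on $V$ and Lipschitz with constant $Cg_\mu''(\psi(\mu)/2)$.

Hence there is a continuous function $0<\rho(\mu)\le\sqrt\mu$ with the following property. If $\|y-y(\mu)\|_{H^2}\le\rho(\mu)$, then $y$ is strictly feasible and $\|\mathcal N_\mu(y)-y(\mu)\|_{H^2}\le\rho(\mu)/2$.

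Let $\mu_{k+1}$ be the least $\mu\in[\mu_k/2,\mu_k]$ with

$$\tfrac12\rho(\mu_k)+\|y(\mu_k)-y(\mu)\|_{H^2}\le\rho(\mu).$$

By continuity $\mu_{k+1}<\mu_k$, and by induction $\|y^k-y(\mu_k)\|_{H^2}\le\rho(\mu_k)$. If $\mu_k$ had a positive limit, a fixed value slightly below that limit would be admissible for all large $k$, contradicting minimality. Thus $\mu_k\to0$, and (3) gives the error bound. $\square$

## 7 Conclusion

For distributed control of three dimensional elliptic systems, $5/3$ is the least barrier order that always excludes interior contact. Below this order the central path can touch the bound, even though its optimality system contains no singular measure. Barriers stronger than the logarithm, as proposed in [15], are therefore necessary for strict feasibility in this class, but the order can be much smaller than three.

Two questions remain open. One is the least number of components for which contact occurs. The other is the exact threshold on a Neumann or Robin boundary, which we have only shown to be at most $2$.

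## References

[1] M.S. Agranovich and M.I. Vishik. Elliptic problems with a parameter and parabolic problems of general type. *Russian Math. Surveys*, 19(3):53–157, 1964.

[2] B. Azmi and A. De Marchi. Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints. arXiv:2609.13813, 2026.

[3] E. Casas, M. Mateos, and B. Vexler. New regularity results and improved error estimates for optimal control problems with state constraints. *ESAIM Control Optim. Calc. Var.*, 20:803–822, 2014.

[4] E. De Giorgi. Un esempio di estremali discontinue per un problema variazionale di tipo ellittico. *Boll. Un. Mat. Ital. (4)*, 1:135–137, 1968.

[5] I. Ekeland and R. Témam. *Convex Analysis and Variational Problems.* SIAM, 1999.

[6] L.C. Evans, O. Kneuss, and H. Tran. Partial regularity for minimizers of singular energy functionals, with application to liquid crystal models. *Trans. Amer. Math. Soc.*, 368:3389–3413, 2016.

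[7] J. Frehse. Zum Differenzierbarkeitsproblem bei Variationsungleichungen höherer Ordnung. *Abh. Math. Sem. Univ. Hamburg*, 36:140–149, 1971.

[8] J. Frehse. On the regularity of the solution of the biharmonic variational inequality. *Manuscripta Math.*, 9:91–103, 1973.

[9] Z. Geng and J. Tong. Regularity of minimizers of a tensor-valued variational obstacle problem in three dimensions. *Calc. Var. Partial Differential Equations*, 59, 2020. arXiv:1908.10889.

[10] A. Koldobsky. *Fourier Analysis in Convex Geometry.* AMS, 2005.

[11] V.A. Kozlov, V.G. Maz'ya, and J. Rossmann. *Elliptic Boundary Value Problems in Domains with Point Singularities.* AMS, 1997.

[12] F. Kruse and M. Ulbrich. A self-concordant interior point approach for optimal control with state constraints. *SIAM J. Optim.*, 25:770–806, 2015.

[13] W. McLean. *Strongly Elliptic Systems and Boundary Integral Equations.* Cambridge University Press, 2000.

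[14] C. Mooney and O. Savin. Some singular minimizers in low dimensions in the calculus of variations. *Arch. Ration. Mech. Anal.*, 221:1–22, 2016.

[15] A. Schiela. Convergence of the control reduced interior point method for PDE constrained optimal control with state constraints. ZIB Report 06-16, 2006.

[16] A. Schiela. Barrier methods for optimal control problems with state constraints. *SIAM J. Optim.*, 20:1002–1031, 2009.

[17] A. Schiela. An interior point method in function space for the efficient solution of state constrained optimal control problems. *Math. Program.*, 138:83–114, 2013.

[18] E.M. Stein and G. Weiss. *Introduction to Fourier Analysis on Euclidean Spaces.* Princeton University Press, 1971.
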